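# On the Conflict Between Efficiency and Stopping in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask when the Robbins-Monro process can be stopped, using only its own observations, with an interval of half-width $d$ that misses the root with probability at most $\gamma$ for every smooth increasing regression function. Let the errors be Gaussian. At the optimal gain, no such rule terminates almost surely for every location of the root. At any other gain $A/n$ with $2AM'(\theta)>1$, and for a uniformly distributed root, the number of steps required is $d^{-2}\gamma^{-\kappa+o(1)}$ in probability as $\gamma\to0$, uniformly in $d\le1$. Here $\kappa=\max\{2/(\rho-1),\,4/\rho\}$, and $\rho$ is the ratio of the asymptotic variance to its minimum. A single rule, which uses neither the slope nor the error variance, attains this exponent. We also show that, as $d\to0$, a scheme with asymptotically efficient design points cannot be stopped within $O(d^{-2})$ steps with average probability above $\gamma$, even when the regression is linear. This covers the adaptive schemes of Lai and Robbins.

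## 1. Introduction

The procedure of Robbins and Monro [1951] does not say when to stop. Sielken [1973] gave a rule based on an estimate of the asymptotic variance, and Glynn and Whitt [1992] developed a general theory of such rules. Stroup and Braun [1982] proposed stopping when an $F$-statistic shows the recent responses to be no larger than pure error. They studied the stopped process at the optimal gain, and asked for efficient boundaries and for an extension to the adaptive schemes of Lai and Robbins [1979, 1981]. In all of this work, coverage is a limit taken with the regression function fixed.

Guaranteed coverage has a separate history, going back to Farrell [1962]. Yu, Banerjee and Ritov [2025] obtain it by replacing the recursion with bisection. Aolaritei, Lévy, Bach and Jordan [2026] obtain it from the path of the recursion, but need a known global lower bound on the slope. Belomestny, Naumov and Samsonov [2026] give lower bounds for Gaussian approximation and variance estimation in the averaged process. These results leave open what the process can certify about its root when only monotonicity is known.

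We answer this question for Gaussian errors. At the optimal gain, the responses of a converging process cannot be separated from those of a process that has stalled far from the root. Every rule that terminates for all locations of the root therefore has worst-case coverage zero (Theorem 1). Estimating the gain does not restore stopping in $O(d^{-2})$ steps, and neither does any other way of making the design points efficient (Theorem 2).

If the gain is mistuned, so that the asymptotic variance is inflated by a factor $\rho>1$, stopping becomes possible. Its cost is a power of $1/\gamma$, where the normal approximation suggests a logarithm. Theorem 3 bounds this power from below, on average over the location of the root. Theorems 4 and 5 give a rule that attains the bound. Its coverage holds in finite samples for every monotone regression function, provided the errors are symmetric or have a known bound on their fourth moments.

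Several ideas come from earlier work. Loss of identifiability under feedback is familiar in control (Box and MacGregor [1974], Lai and Robbins [1982]), as is a tension between regret and inference in bandit problems (Simchi-Levi and Wang [2023]). Lemma 2 is a limiting argument of the kind used by Bahadur and Savage [1956] and Gleser and Hwang [1987]. Averaging many likelihood ratios, as in Sect. 3.2, is standard in signal detection (see Dümbgen and Spokoiny [2001]). The volume argument in Sect. 3.3 is related to that of Rissanen [1986]. The tests in Sect. 4 are nonnegative supermartingales in the manner of Robbins [1970] and Waudby-Smith and Ramdas [2024].

## 2. Background and Preliminary Results

### 2.1 Notation

At the level $x_n$ one observes $y_n=M(x_n)+\varepsilon_n$, and the root $\theta$ of $M$ is sought. Let $\mathcal F_n$ be generated by $y_1,\dots,y_n$ and an auxiliary random element $\xi$ whose law does not depend on $M$. A *design* specifies each $x_n$ as a measurable function of $\xi,y_1,\dots,y_{n-1}$. Given $\mathcal F_{n-1}$, the error $\varepsilon_n$ has the law of a variable $\varepsilon(x)$ at $x=x_n$. The main example of a design is

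$$x_{n+1}=x_n-A_ny_n/n,\qquad x_1\text{ constant}. \tag{2.1}$$

A *rule* is a stopping time $N$ together with an $\mathcal F_N$-measurable estimate $\hat\theta$. Given $d>0$ and $0<\gamma<1$, we require

$$P_M\{N<\infty,\ |\hat\theta-\theta|>d\}\le\gamma. \tag{2.2}$$

The rule may depend on $d$ and $\gamma$. The design is given and does not depend on them.

For a fixed $M$ with root $0$, write $P_\theta$ for the law under $M(\cdot-\theta)$. For a bounded interval $\Theta$, put $P_\Theta=|\Theta|^{-1}\int_\Theta P_\theta\,d\theta$. The point of a closed interval $I$ nearest to $x$ is denoted by $[x]_I$, and $z_\pm=\max(\pm z,0)$. The letter $C$ denotes a constant that may change from line to line.

### 2.2 Assumptions

Each result uses only those conditions that it names.

**M 1:** *$M$ is nondecreasing, and $(x-\theta)M(x)>0$ for $x\ne\theta$.*

**M 2:** *$M(\theta)=0$, the derivative $\beta=M'(\theta)$ exists and is positive, and $|M(x)|\le C(1+|x|)$.*

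**M 3:** *$M$ is continuously differentiable, and $0<\inf M'\le\sup M'<\infty$.*

**E 1:** *Each $\varepsilon(x)$ is either symmetric about zero, or has mean zero and fourth moment at most a known constant $K\ge0$.*

**E 2:** *$E\varepsilon(x)=0$, $\sup_xE\varepsilon(x)^4<\infty$, and $E\varepsilon(x)^2$ is continuous at $\theta$, with value $\sigma^2>0$ there.*

**E 3:** *Each $\varepsilon(x)$ is $N(0,\sigma^2)$, with $\sigma>0$ fixed.*

**A 1:** *The design is (2.1), where $A_n>0$ is $\mathcal F_{n-1}$-measurable and converges a.s. to a constant $A$ with $a=A\beta>\frac12$.*

Condition M 3 implies M 1 and M 2, and E 3 implies E 1 and E 2. We call a rule *valid* if, under E 3, it satisfies (2.2) for every $M$ satisfying M 3. This is all that the lower bounds require, so they allow $\sigma$ to be known.

Under A 1 put

$$\rho=\frac{a^2}{2a-1},\qquad v=\frac{\rho\sigma^2}{\beta^2}.$$

Thus $\rho\ge1$, with equality exactly at the optimal gain $a=1$. For any $\rho\ge1$ define

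$$\kappa(\rho)=\max\Big\{\frac2{\rho-1},\ \frac4\rho\Big\},\qquad\kappa(1)=\infty. \tag{2.3}$$

### 2.3 Three Lemmas

Part (a) of the first lemma is classical (Sacks [1958], Lai and Robbins [1979]). We include a proof because parts (b) and (c) are needed over arbitrary windows.

**Lemma 1.** *Under A 1, M 1, M 2 and E 2:*

(a) *$\sqrt n(x_n-\theta)$ converges in distribution to $N(0,v)$;*

(b) *$\sup_{i>m}|x_i-\theta|=O_p(m^{-1/2})$ and $\sum_{i\le n}|x_i-\theta|=O_p(\sqrt n)$;*

(c) *if $m\to\infty$ and $n/m\to\infty$, then for either sign*

$$\frac1{\log(n/m)}\sum_{m<i\le n}(x_i-\theta)_\pm^2\to\frac v2\quad\text{in probability.}$$

*Proof.* Take $\theta=0$. We have

$$E(x_{n+1}^2\mid\mathcal F_{n-1})\le x_n^2+CA_n^2n^{-2}(1+x_n^2)-2A_nn^{-1}x_nM(x_n).$$

By the almost supermartingale theorem of Robbins and Siegmund [1971], $x_n^2$ converges and $\sum x_nM(x_n)/n<\infty$ a.s. Hence $x_n\to0$ by M 1, and $M(x_n)=\beta_nx_n$ with $\beta_n\to\beta$ a.s. Put

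$$V_n=\sum_{k<n}k^{a-1}A_k1\{A_k\le2A\}\varepsilon_k,\qquad r_n=(n-1)^ax_n+V_n.$$

Define $\eta_n$ by $1+\eta_n/n=\{n/(n-1)\}^a(1-A_n\beta_n/n)$. Almost surely $\eta_n\to0$ and, for all large $n$,

$$r_{n+1}=(1+\eta_n/n)r_n-\eta_nV_n/n.$$

Let $\eta_0=(2a-1)/4$. Iterating, we find for each $0<\eta\le\eta_0$ a finite random variable $C_\eta$ such that

$$|r_n|\le C_\eta n^{\eta_0}+\eta Y_n,\qquad Y_n=\sum_{k<n}(n/k)^{\eta_0}|V_k|/k. \tag{2.4}$$

Burkholder's and Minkowski's inequalities give $\|V_n\|_4+\|Y_n\|_4\le Cn^{a-1/2}$. Since $Y_n$ is nondecreasing, Doob's inequality gives the same bound for $E\max_{i\le n}(|V_i|+Y_i)$. Summing over the blocks $(2^km,2^{k+1}m]$ proves the first assertion of (b). Summing term by term proves the second.

Let $\zeta_n=-n^{1/2-a}V_n$. The conditional variances of its summands add up to $v+o(1)$ a.s., and their fourth moments add up to $o(1)$. The martingale central limit theorem (Hall and Heyde [1980], Corollary 3.1) shows that $\zeta_n$ is asymptotically $N(0,v)$. As $\eta$ in (2.4) is arbitrary, (a) follows.

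Apply the same theorem to linear combinations of $\zeta_i$ and $\zeta_k$, where $i\to\infty$ and $k/i\to\infty$. The cross term in the conditional variance is $O((i/k)^{a-1/2})$, so the two variables are asymptotically independent. Consequently, for bounded continuous $f$, the average

$$\frac1{\log(n/m)}\sum_{m<i\le n}\frac{f(\zeta_i)}i$$

has variance tending to zero and mean tending to the $N(0,v)$ expectation of $f$. Truncation and the fourth moment bound extend the convergence in probability to $f(z)=z_\pm^2$. Finally, by (2.4), the Euclidean norm of $((i-1)^{-a}r_i)_{m<i\le n}$ is at most $o(1)+\eta\,O_p(\log^{1/2}(n/m))$, where the $O_p$ term does not depend on $\eta$. This proves (c). ∎

**Lemma 2.** *Assume E 3 and let the rule be valid. If $M$ is nondecreasing and Lipschitz, and vanishes at $p\ge2$ points whose mutual distances exceed $2d$, then*

$$P_M\{N<\infty\}\le\gamma p/(p-1).$$

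*Proof.* Let $z$ be one of the points. Smooth $M$ by convolution at scale $1/k$, subtract the value at $z$, and add $(x-z)/k$. This gives functions $M_k\to M$ that satisfy M 3 and have root $z$. Given $\xi$, the densities of $(y_1,\dots,y_n)$ converge pointwise, so the laws on $\mathcal F_n$ converge in total variation. Hence $P_M\{N\le n,|\hat\theta-z|>d\}\le\gamma$ for every $n$. Sum over $z$, and note that $\hat\theta$ is within $d$ of at most one of the points. ∎

Each $M_k$ can be altered in an arbitrarily small neighbourhood of $z$ to have any prescribed positive slope at $z$. The lemma therefore remains true if $M'(\theta)$ is known.

**Lemma 3.** *Let $0\le m<n\le\infty$, and let the laws $Q$ and $\tilde Q$ agree on $\mathcal F_m$. Suppose that for $i>m$ the conditional law of $y_i$ is $N(\mu_i,1)$ under $Q$ and $N(\nu_i,1+u_i)$ under $\tilde Q$, with constants $u_i\ge0$. For each $\delta>0$ there is a law $Q'$ on $\mathcal F_n$ whose total variation distance from $Q$ is at most*

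$$Q\Big\{\sum_{m<i\le n}(\mu_i-\nu_i)^2>\delta\Big\},$$

*and whose Kullback-Leibler divergence from $\tilde Q$ is at most $\delta/2+\sum_{m<i\le n}u_i^2/4$.*

*Proof.* Let $Q'$ follow $Q$ as long as $\sum_{m<k\le i}(\mu_k-\nu_k)^2\le\delta$, and use $N(\nu_i,1)$ thereafter. Generating $Q$ and $Q'$ from the same errors gives the first bound. The divergence of $N(\mu,1)$ from $N(\nu,1+u)$ is at most $(\mu-\nu)^2/2+u^2/4$, so the chain rule gives the second. ∎

## 3. Limits on Stopping

### 3.1 The Optimal Gain

**Theorem 1.** *Assume E 3 and use (2.1) with $A_n\equiv A>0$. Let $M$ satisfy M 3, with $M(x)=x/A+O(x^2)$ as $x\to0$. Suppose $P_\theta\{N<\infty\}=1$ for almost every real $\theta$, and let $I_N$ be any interval with finite $\mathcal F_N$-measurable end points. Then*

$$\sup_{b>0,\ z\in\mathbb R}P_{b(\cdot-z)}\{N<\infty,\ z\notin I_N\}=1.$$

*In particular, $N$ is not the stopping time of a valid rule for any $d$ and any $\gamma<1$.*

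*Proof.* Rescale the responses so that $\sigma=1$, and let $P_\theta^L$ be the law under the line $(x-\theta)/A$. Under this law (2.1) gives $x_{n+1}-\theta=-A\bar\varepsilon_n$, where $\bar\varepsilon_n$ is the mean of the first $n$ errors. Thus $\sum(x_n-\theta)^4<\infty$ a.s., and so

$$\sum_n\{M(x_n-\theta)-(x_n-\theta)/A\}^2<\infty\quad\text{a.s.}$$

Lemma 3, with $m=0$, $n=\infty$ and $\delta\to\infty$, shows that $P_\theta^L\ll P_\theta$. Hence $P_\theta^L\{N=\infty\}=0$ for almost every $\theta$.

The responses under $P_\theta^L$ are

$$y_1=(x_1-\theta)/A+\varepsilon_1,\qquad y_n=\varepsilon_n-\bar\varepsilon_{n-1}\quad(n\ge2).$$

Those with $n\ge2$ are Helmert's contrasts. They are independent $N(0,n/(n-1))$ variables and do not involve $\theta$. Under the measure $A^{-1}\int P_\theta^L\,d\theta$, the responses are therefore distributed as

$$\text{Lebesgue measure}\ \otimes\ \bigotimes_{n\ge2}N\big(0,\,1+(n-1)^{-1}\big).$$

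Since $\sum(n-1)^{-2}<\infty$, the theorem of Kakutani [1948] shows that this measure has the same null sets as the law $Q_0$ of independent $N(0,1)$ responses. The same is true with the independent element $\xi$ adjoined. Thus $Q_0\{N<\infty\}=1$.

Now $Q_0$ is the law under the regression function $0$. Given $\eta>0$, choose $n$ and $z$ so large that $Q_0\{N\le n,\ z\notin I_N\}>1-\eta$. As $b\to0$, the law on $\mathcal F_n$ under $b(x-z)$ tends to $Q_0$ in total variation. The assertion follows. ∎

*Note to Theorem 1.* The theorem covers duplicate observations at each level. Their average serves as $y_n$, and their differences, being independent of the averages, may be included in $\xi$. It therefore applies to the $F$-statistic rule of Stroup and Braun at the optimal gain, for every window and every boundary that makes the rule terminate. This does not contradict limit theorems in which $M$ is fixed. The proof also shows that any slope estimator that is strongly consistent under every $P_\theta^L$ converges a.s. to $1/A$ when there is no signal at all.

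### 3.2 Efficient Designs

The preceding proof depends on the exact form of the recursion. The next result uses only the limiting distribution of the design points.

**Theorem 2.** *Assume E 3 and let $M(x)=\beta x$, with $\beta>0$. Consider any design that satisfies one of the following conditions:*

(i) *under every $P_\theta$, $\sqrt n(x_n-\theta)$ converges in distribution to $N(0,\sigma^2/\beta^2)$;*

(ii) *under every $P_\theta$, $\sqrt n|x_n-\theta|\to\infty$ in probability.*

*Fix $\gamma$, and for each $d$ let $N_d$ be the stopping time of a valid rule. Then for every $0<T<\infty$ and every bounded interval $\Theta$,*

$$\limsup_{d\to0}P_\Theta\{N_d\le Td^{-2}\}\le\gamma.$$

The bound is attained by a rule that ignores the data, stops at once with probability $\gamma$, and otherwise never stops. Condition (i) is the efficiency property of the adaptive schemes of Lai and Robbins [1979, 1981]. Condition (ii) holds for the gains $An^{-\alpha}$, $\frac12<\alpha<1$, used for averaging by Polyak and Juditsky [1992], because $n^{\alpha/2}(x_n-\theta)$ then has a nondegenerate normal limit (Chung [1954]).

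*Proof.* Rescale so that $\beta=\sigma=1$, and put $n=\lfloor Td^{-2}\rfloor$.

Suppose (ii) holds. Compare $x-\theta$ with the function that vanishes for $|x-\theta|\le Rd$, equals $x-\theta$ for $|x-\theta|\ge2Rd$, and is linear in between. On $\mathcal F_n$, the divergence of $P_\theta$ from this alternative is at most

$$\tfrac12R^2d^2\sum_{i\le n}P_\theta\{\sqrt i\,|x_i-\theta|\le2R\sqrt T\}\to0.$$

Apply Pinsker's inequality and Lemma 2, let $R\to\infty$, and integrate over $\theta$.

Now suppose (i) holds. Finite mixtures of normal densities approximate the uniform density in $L^1$. It is therefore enough to treat $P=\int P_\theta\,\pi(d\theta)$ with $\pi$ normal, and after a translation we may take $\pi=N(0,1/q)$. We shall approximate $P$ on $\mathcal F_n$ by a mixture of laws whose regression functions have long flat pieces.

*Step 1. The design follows the posterior mean.* Under $P$, the law of $\theta$ given $\mathcal F_i$ is $N(t_i,1/(q+i))$, where

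$$t_i=(q+i)^{-1}\sum_{k\le i}(x_k-y_k).$$

Hence the law of $y_i$ given $\mathcal F_{i-1}$ is

$$N\big(x_i-t_{i-1},\ 1+(q+i-1)^{-1}\big). \tag{3.1}$$

The variables $\sqrt i(x_i-t_{i-1})$ and $\sqrt i(t_{i-1}-\theta)$ are independent. The second is asymptotically $N(0,1)$, and by (i) so is their sum. Taking characteristic functions, we obtain

$$\sqrt i(x_i-t_{i-1})\to0\quad\text{in $P$-probability.} \tag{3.2}$$

Fix a large $B$ and an integer $J$, and put

$$m_r=\lfloor nB^{-2(J-r)}\rfloor,\qquad D_r=(B/m_r)^{1/2}\qquad(0\le r\le J).$$

For $1\le r\le J$, define $Q_r$ by drawing $c$ from $\pi$ and using the regression function $x-[x]_I$, where $I=[c-D_r,c+D_r]$. Let $Z_i^r$ be the density of $Q_r$ with respect to $P$ on $\mathcal F_i$.

The functions $x-[x]_I$ and $x-c$ differ by at most $D_r$. For fixed $c=\theta$, the likelihood ratio thus has second moment at most $\exp(iD_r^2)$. Since $Z_i^r$ is its conditional expectation given $\mathcal F_i$,

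$$E_P(Z_i^r)^2\le\exp(iD_r^2). \tag{3.3}$$

In Steps 2 and 3 we fix $r$ and omit it from the notation. Let $e_i=\min(|x_i-t_{i-1}|,2D)$. As $nD^2$ is bounded, (3.2) gives $E_P\sum_{i\le n}e_i^2\to0$. By (3.3) and the Schwarz inequality,

$$\sum_{i\le n}e_i^2\to0\quad\text{in $Q$-probability.} \tag{3.4}$$

*Step 2. The posterior mean is trapped in the flat piece.* We claim that

$$\liminf_{d\to0}Q\{t_i\in I\text{ for }m\le i\le n\}\ge1-\eta(B), \tag{3.5}$$

where $\eta(B)\to0$ as $B\to\infty$, and $\eta(B)$ does not depend on $J$ or $r$.

Under $Q$ we have $x_i-y_i=[x_i]_I-\varepsilon_i$. Put $h_i=c+D-t_i$ and $S_i=\sum_{k\le i}\varepsilon_k$. Since $[x_k]_I\le c+D$,

$$(q+i)h_i\ge qc+S_i. \tag{3.6}$$

Also $[x_i]_I\le[t_{i-1}]_I+e_i$ and $t_{i-1}-[t_{i-1}]_I\ge-(h_{i-1}-2D)_+$. It follows that

$$h_i=h_{i-1}+\frac{t_{i-1}-[x_i]_I+\varepsilon_i}{q+i}\ge\min(h_{i-1},2D)+\frac{\varepsilon_i-e_i}{q+i}.$$

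Induction and the Schwarz inequality give, for $1\le\tau\le i\le n$,

$$h_i\ge\min(h_\tau,2D)-2\sup_{k\ge\tau}\Big|\sum_{\tau<l\le k}\frac{\varepsilon_l}{q+l}\Big|-\tau^{-1/2}\Big(\sum_{l\le n}e_l^2\Big)^{1/2}. \tag{3.7}$$

Given $R$, let $\tau$ be the first $i\ge m/\sqrt B$ with $S_i\ge2R\sqrt i$. By Donsker's theorem and the law of the iterated logarithm for Brownian motion at zero, $\liminf Q\{\tau\le m\}\ge1-1/R$ once $B$ is large enough in terms of $R$. We may also suppose that $2B^{1/4}\ge R$, so that $2D\ge R/\sqrt\tau$.

By (3.6), the first term in (3.7) is then at least $R/\sqrt\tau$ with probability tending to one. By Kolmogorov's inequality, applied after $\tau$, the second exceeds $R/(2\sqrt\tau)$ with probability at most $16/R^2$. The third is $o_p(\tau^{-1/2})$ by (3.4). Hence $t_i\le c+D$ for $m\le i\le n$, except with probability at most $1/R+16/R^2+o(1)$. The other end point is treated symmetrically, and (3.5) follows.

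*Step 3. The likelihood ratio changes little after time $m$.* The measure $Z_m\,dP$ follows $Q$ up to time $m$ and (3.1) thereafter. On the event in (3.5), the conditional means under $Q$ (given $c$) and under (3.1) differ, for $m<i\le n$, by

$$|[x_i]_I-t_{i-1}|=|[x_i]_I-[t_{i-1}]_I|\le e_i.$$

Apply Lemma 3 and Pinsker's inequality for each $c$, and average over $c$. Using (3.4) and letting $\delta\to0$, we get

$$\limsup_{d\to0}E_P|Z_n-Z_m|\le2\eta(B). \tag{3.8}$$

*Step 4. Averaging over scales.* Write

$$Z_n^r-1=(Z_n^r-Z_{m_r}^r)+(Z_{m_r}^r-Z_{m_{r-1}}^r)+(Z_{m_{r-1}}^r-1).$$

The middle terms are martingale increments over disjoint time intervals. They are therefore orthogonal, and by (3.3) each has second moment at most $e^B$. The last term has second moment at most $e^{1/B}-1+o(1)$. Thus

$$\limsup_{d\to0}E_P\Big|\frac1J\sum_{r=1}^JZ_n^r-1\Big|\le2\eta(B)+(e^B/J)^{1/2}+(e^{1/B}-1)^{1/2}. \tag{3.9}$$

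Every flat piece has length at least $2d(B/T)^{1/2}$. By Lemma 2, $Q_r\{N_d\le n\}\le\gamma p/(p-1)$ with $p=\lceil(B/T)^{1/2}\rceil$. So $\limsup P\{N_d\le n\}$ is at most $\gamma p/(p-1)$ plus the right side of (3.9). Let $J\to\infty$ and then $B\to\infty$. ∎

### 3.3 A Lower Bound for the Exponent

**Theorem 3.** *Assume E 3. Let $M$ satisfy M 3, with $M(0)=0$ and $M'(0)=\beta$, and let $\Theta$ be a bounded interval. Let $N=N(d,\gamma)$ be the stopping times of any family of valid rules.*

(a) *Suppose A 1 holds under $P_\theta$ for every $\theta\in\Theta$, with the same $A$. If $0<k<\kappa(\rho)$, then*

$$\lim_{\gamma\to0}\ \sup_{d\le1}P_\Theta\{N\le\gamma^{-k}d^{-2}\}=0.$$

(b) *Let the design be arbitrary. Suppose that for some $\rho\ge1$, $\sqrt n(x_n-\theta)$ is asymptotically $N(0,\rho\sigma^2/\beta^2)$ under $P_\theta$ for every $\theta\in\Theta$. If $0<k<\kappa(\rho)$, then*

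$$\limsup_{\gamma\to0}\ \limsup_{d\to0}P_\Theta\{N\le\gamma^{-k}d^{-2}\}<1.$$

*Proof.* Take $\sigma=1$, $T=\gamma^{-k}$ and $n=\lfloor Td^{-2}\rfloor$. In case (a), limits are taken along an arbitrary sequence with $\gamma\to0$ and $d\le1$. In case (b), they are taken in the order stated.

For a closed interval $I\ni\theta$ of length $4d$, let $Q_I$ be the law under $M(x-[x]_I)$. Lemma 2 gives $Q_I\{N<\infty\}\le2\gamma$. The log likelihood ratio of $P_\theta$ to $Q_I$ on $\mathcal F_n$ is

$$\Lambda=\sum_{i\le n}\Delta_i\varepsilon_i+\tfrac12U,\qquad U=\sum_{i\le n}\Delta_i^2,\qquad\Delta_i=M(x_i-\theta)-M(x_i-[x_i]_I).$$

Let $\bar\beta(s)=\sup_{|z|\le s}M'(z)$. This function is bounded and tends to $\beta$ as $s\to0$. The mean value theorem gives

$$|\Delta_i|\le\bar\beta(|x_i-\theta|)\min(|x_i-\theta|,4d). \tag{3.10}$$

For the choice $I=[\theta,\theta+4d]$, the minimum may be replaced by $\min((x_i-\theta)_+,4d)$. Put $\rho^*=\rho/2$ for this choice, and $\rho^*=\rho$ for a general $I$.

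In case (a), the first $\lceil d^{-2}\log\log T\rceil$ terms of $U$ contribute $O(\log\log T)$. Lemma 1 applies to the remaining terms and yields $U\le(\rho^*+o_p(1))\log T$. In case (b), (3.10) and bounded convergence yield

$$\limsup_{d\to0}E_\theta U\le\int_0^T\min(16\beta^2,\rho^*/s)\,ds\le16\beta^2+\rho^*\log T.$$

Fix $\eta>0$, and let $G_\theta=\{\Lambda\le(\rho^*/2+\eta)\log T\}$. Stop the martingale $\sum\Delta_i\varepsilon_i$ just before $\sum\Delta_i^2$ exceeds $(\rho^*+\eta)\log T$. Chebyshev's inequality gives

$$P_\theta(G_\theta^c)\le P_\theta\{U>(\rho^*+\eta)\log T\}+\frac{4(\rho^*+\eta)}{\eta^2\log T}.$$

The right side tends to zero in case (a). In case (b) its upper limit is at most $\rho^*/(\rho^*+\eta)<1$, by Markov's inequality. Both statements may be integrated over $\Theta$. It remains to show, for suitable $I$ and $\eta$, that

$$\int_\Theta P_\theta(\{N\le n\}\cap G_\theta)\,d\theta\to0. \tag{3.11}$$

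If $k<4/\rho$, take $I=[\theta,\theta+4d]$. The integrand is at most $2\gamma T^{\rho/4+\eta}$, which tends to zero for small $\eta$.

Otherwise $k<2/(\rho-1)$. Cover $\Theta$ by at most $C/d$ nonoverlapping intervals $I$ of length $4d$, and use the same $Q_I$ for all $\theta\in I$. Put $s=T^\eta n^{-1/2}$. By asymptotic normality, $P_\theta\{|x_{n+1}-\theta|>s\}\to0$. Since $x_{n+1}$ is $\mathcal F_n$-measurable, a change of measure and Fubini's theorem give

$$\begin{aligned}\int_IP_\theta(\{N\le n,\ |x_{n+1}-\theta|\le s\}\cap G_\theta)\,d\theta&\le T^{\rho/2+\eta}\int Q_I\{N\le n,\ |x_{n+1}-\theta|\le s\}\,d\theta\\&\le4s\gamma T^{\rho/2+\eta}.\end{aligned}$$

The sum over $I$ is at most $C\gamma T^{(\rho-1)/2+2\eta}$. This tends to zero for small $\eta$, which proves (3.11). ∎

The two terms of (2.3) thus come from two ways of being misled. The process may be at the edge of a flat piece, which gives $4/\rho$. It may also have stalled at an arbitrary point inside one, which gives $2/(\rho-1)$.

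## 4. A Rule That Attains the Exponent

### 4.1 Definition and Coverage

Let $\psi(u)=\max(-1,\min(1,u))$, and define

$$g(\lambda,y)=\log\{1+\psi(\lambda y)\}-K\lambda^4,$$

with $\log0=-\infty$. For symmetric errors one may take $K=0$.

Put $n_0=\lceil d^{-2}\rceil$. The data are examined in stages $j=1,2,\dots$. At stage $j$ set

$$m=j^2n_0,\qquad n=4^jn_0,\qquad w=n^{-1/2},\qquad\delta=j^{2/3}w,\qquad L=\log(30j^5/\gamma),$$

$$\mathcal T=\{x_{m+1}+kw:\ k\in\mathbb Z,\ |k|\le2^j\},\qquad\mathcal B=\{k/j:\ k=1,\dots,j^2\}.$$

In this section, sums and maxima over $i$ are restricted to the window $m<i\le n$. For $t\in\mathcal T$, $b\in\mathcal B$ and $l=0,\dots,j$, define

$$G(t)=\sum_{x_i\le t+jw}g(j^{1/2}w,\ y_i+\delta),$$

$$H_l(t,b)=\sum_{x_i>t-(2^l-1)w}g\big(b(x_i-t),\ y_i+\delta1\{x_i<t\}\big).$$

The *upper test* passes if, for some $t\in\mathcal T$ and $b\in\mathcal B$,

$$G(t)\ge L+j\qquad\text{and}\qquad H_l(t,b)\ge L+l\log2\quad\text{for all }0\le l\le j. \tag{4.1}$$

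The *lower test* is the upper test applied to the data $(-x_i,-y_i)$. Let $N^*$ be the value of $n$ at the first stage at which both tests pass and $\max x_i-\min x_i\le d$. The estimate is $\hat\theta=x_{N^*}$.

The upper test is evidence that the root does not lie to the right of all the levels in the window. The statistic $G$ excludes a clearly negative response near $t$. The statistic $H_l$ excludes a nearly flat piece that begins about $2^lw$ to the left of $t$.

**Theorem 4.** *Under M 1 and E 1, the rule $(N^*,x_{N^*})$ satisfies (2.2) for every design, every $d>0$ and every $0<\gamma<1$. In particular, it is valid.*

*Proof.* Condition E 1 implies $E\psi(\lambda\varepsilon(x))\le K\lambda^4$. Indeed, the expectation is zero for symmetric errors, and otherwise we use $|\psi(u)-u|\le u^4$. Suppose that $\lambda_i$ and $s_i$ are $\mathcal F_{i-1}$-measurable and that

$$\lambda_i\{M(x_i)+s_i\}\le0. \tag{4.2}$$

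As $\psi$ is nondecreasing, $E\{\exp g(\lambda_i,y_i+s_i)\mid\mathcal F_{i-1}\}\le1$. Therefore

$$P\Big\{\sum g(\lambda_i,y_i+s_i)\ge u\ \Big|\ \mathcal F_m\Big\}\le e^{-u}. \tag{4.3}$$

If the rule errs at stage $j$, all the levels in the window lie strictly on one side of $\theta$. We bound the probability that they all lie below $\theta$ and that the upper test passes. On this event the statistics are unchanged if each $\lambda_i$ is multiplied by $1\{x_i<\theta\}$. In checking (4.2) we may therefore assume $M(x_i)\le0$.

Let $c=\sup\{x:M(x)<-\delta\}$, possibly $-\infty$. Then $M<-\delta$ to the left of $c$, and $M\ge-\delta$ to the right of $c$. The grid $\mathcal T$ is $\mathcal F_m$-measurable. We divide it into four parts and apply (4.3) to each point.

1. If $t-c<-jw$, then (4.2) holds for $G(t)$. There are at most $3\cdot2^j$ such points, and they contribute at most $3e^{-L}$.
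2. If $-jw\le t-c<w$, we use $H_0(t,b)$. It satisfies (4.2) because its $\lambda_i$ are nonnegative and its shifts vanish. There are at most $j+1$ such points and $j^2$ values of $b$, contributing at most $(j+1)j^2e^{-L}$.
3. If $(2^l-1)w\le t-c<(2^{l+1}-1)w$ with $1\le l<j$, we use $H_l(t,b)$. Its terms with $\lambda_i<0$ have $x_i>c$ and $s_i=\delta$, so (4.2) holds. There are at most $2^l$ such points, contributing at most $j^2e^{-L}$ for each $l$.
4. If $t-c\ge(2^j-1)w$, we use $H_j(t,b)$ in the same way. These points contribute at most $3j^2e^{-L}$.

The total is at most $\{3+j^2(2j+3)\}e^{-L}\le8j^3e^{-L}$. Reflection gives the same bound for the lower test. The probability of error is thus at most $\frac{16}{30}\gamma\sum_{j\ge1}j^{-2}<\gamma$. ∎

### 4.2 The Sample Size

**Theorem 5.** *Assume A 1, M 1, M 2 and E 2, with $a\ne1$. Then $N^*<\infty$ a.s. for all $d$ and $\gamma$. Moreover, for every $k>\kappa(\rho)$,*

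$$\lim_{\gamma\to0}\ \sup_{d\le1}P\{N^*>\gamma^{-k}d^{-2}\}=0.$$

*Proof.* Take $\theta=0$. We study stage $j$ as $j\to\infty$, allowing $d$, and hence $n_0$, to vary arbitrarily with $j$. Then $m\to\infty$ and $\log(n/m)\sim j\log4$.

By Lemma 1(b), $\max|x_i|=O_p(m^{-1/2})=o_p(n_0^{-1/2})$. So the range condition holds with probability tending to one. Let $t$ be a point of $x_{m+1}+w\mathbb Z$ nearest to $0$. It is $\mathcal F_m$-measurable, and $|t|\le w$. Since $2^jw=n_0^{-1/2}$, it belongs to $\mathcal T$ with probability tending to one. Choose nonrandom $b\in\mathcal B$ with $b\to\beta/\sigma^2$.

Put $z_i=x_i-t$. The vectors $(z_i)$ and $(x_i)$ are at Euclidean distance at most $w\sqrt n=1$. Hence Lemma 1(c) applies to the $z_i$ on the window and on its long subwindows, and

$$\sum z_i^2=O_p(j),\qquad\sum z_i^4=O_p(j/m)=o_p(1),\qquad w\sum|z_i|=O_p(1). \tag{4.4}$$

*Step 1. An expansion.* Let $\lambda_i$ be either $bz_i$ or $j^{1/2}w$, and let $s_i\in\{0,\delta\}$ be the corresponding shifts. We claim that, simultaneously for any $j+1$ predictable index sets $S$,

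$$\sum_Sg(\lambda_i,y_i+s_i)=\sum_S\big[\lambda_i\{M(x_i)+s_i\}-\tfrac12\sigma^2\lambda_i^2\big]+o_p(j). \tag{4.5}$$

In both cases $\sum\lambda_i^2=O_p(j)$ and $\sum\lambda_i^4=o_p(1)$. Stop all sums just before the first of these exceeds $Cj$ or the second exceeds a small constant $\eta$. For large $C$ and $j$, this alters them with small probability. Taking expectations then shows that $\sum\lambda_i^2\varepsilon_i^2=O_p(j)$ and $\sum\lambda_i^4\varepsilon_i^4=o_p(1)$.

Put $u_i=\lambda_i(y_i+s_i)$. Since $\max|M(x_i)+s_i|=o_p(1)$, we have $\max|u_i|=o_p(1)$ and $\sum|u_i^2-\lambda_i^2\varepsilon_i^2|=o_p(j)$. Expanding the logarithm, we see that the left side of (4.5) is

$$\sum_S(u_i-\tfrac12\lambda_i^2\varepsilon_i^2)+o_p(j),$$

uniformly in $S$. The stopped martingale $\sum_S\lambda_i\varepsilon_i$ has fourth moment $O(j^2)$, by Rosenthal's inequality (Hall and Heyde [1980], Theorem 2.12). The stopped martingale $\sum_S\lambda_i^2\{\varepsilon_i^2-E(\varepsilon_i^2\mid\mathcal F_{i-1})\}$ has second moment $O(1)$. Each exceeds $\eta j$ in absolute value with probability $O(j^{-2})$, which permits a union over the $j+1$ sets. Finally, the conditional variances tend to $\sigma^2$ uniformly on the window. This proves (4.5).

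*Step 2. The statistic $G$.* By (4.4), the number of indices with $z_i>jw$ is $O_p(n/j)$. The sum defining $G(t)$ therefore has $n(1-o_p(1))$ terms. Also $j^{1/2}w\sum|M(x_i)|=O_p(j^{1/2})$. As $j^{1/2}w\delta n=j^{7/6}$, (4.5) gives

$$G(t)=j^{7/6}(1+o_p(1)). \tag{4.6}$$

*Step 3. The statistics $H_l$.* Uniformly on the window,

$$M(x_i)+s_i=\beta z_i+o_p(1)|z_i|+O_p(\delta),$$

and $\delta\sum|z_i|=O_p(j^{2/3})$. Thus (4.5) gives, uniformly in $l$,

$$H_l(t,b)=\frac{\beta^2}{2\sigma^2}\Big\{\sum(z_i)_+^2+R_l\Big\}+o_p(j),\qquad R_l=\sum(z_i)_-^21\{(z_i)_-<(2^l-1)w\}.$$

By Lemma 1(c), $\sum(z_i)_+^2=vj\log2+o_p(j)$.

To bound $R_l$, first take $l=\lfloor\alpha j\rfloor$ with $0<\alpha\le1$ fixed, and put $m'=j^24^{j-l}n_0\ge m$. Then $(m')^{-1/2}=2^lw/j$. By Lemma 1(b), with probability tending to one, $|z_i|<(2^l-1)w$ for all $i>m'$. Lemma 1(c), applied to $m'<i\le n$, now gives

$$R_l\ge vl\log2-o_p(j).$$

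Since $R_l$ is nonnegative and nondecreasing in $l$, a fine finite grid of values of $\alpha$ makes this bound uniform over $0\le l\le j$. Recalling that $\beta^2v/\sigma^2=\rho$, we obtain

$$\begin{aligned}\min_l\{H_l(t,b)-l\log2\}&\ge\min_{0\le l\le j}\Big\{\frac\rho2(j+l)-l\Big\}\log2-o_p(j)\\&=\frac{j\log4}{\kappa(\rho)}-o_p(j).\end{aligned} \tag{4.7}$$

*Step 4. Conclusion.* The same estimates hold for the reflected data. By (4.6) and (4.7), $P\{N^*\le4^jn_0\}\to1$ whenever

$$\limsup\frac L{j\log4}<\frac1{\kappa(\rho)}.$$

For fixed $\gamma$ we have $L=O(\log j)$, and so $N^*<\infty$ a.s. For $\gamma\to0$, choose $\kappa(\rho)<k'<k$ and take $j=\lfloor k'\log(1/\gamma)/\log4\rfloor$. Then $L/(j\log4)\to1/k'$. Also $4^jn_0\le2\gamma^{-k'}d^{-2}\le\gamma^{-k}d^{-2}$ for $d\le1$ and small $\gamma$. As $d$ was allowed to vary arbitrarily, the convergence is uniform. ∎

Theorems 3, 4 and 5 together determine the exponent.

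**Corollary.** *Under the hypotheses of Theorem 3(a), with $a\ne1$,*

$$\frac{\log(d^2N^*)}{\log(1/\gamma)}\to\max\Big\{\frac{2(2a-1)}{(a-1)^2},\ \frac{4(2a-1)}{a^2}\Big\}$$

*in $P_\Theta$-probability as $\gamma\to0$, uniformly in $d\le1$. No family of valid rules has a smaller limit.*

The two branches meet at $a=2\pm\sqrt2$, where $\rho=2$. Table 1 gives some values. In the sense of Theorem 3(b), no other design with the same limiting normal distribution has a smaller exponent.

**Table 1.** Efficiency of the iterates and exponent of the stopping time

| $a=AM'(\theta)$ | $1$ | $3/2$ | $2$ | $2+\sqrt2$ | $4+2\sqrt3$ |
|---|---|---|---|---|---|
| Efficiency $1/\rho$ | $1$ | $8/9$ | $3/4$ | $1/2$ | $1/4$ |
| Exponent $\kappa$ | $\infty$ | $16$ | $6$ | $2$ | $1$ |

### 4.3 Remarks

Theorem 2 extends to efficient stochastic Newton methods. Let $M(x)=H(x-\theta)$, with $H$ symmetric and positive definite, and let the errors be $N(0,\Sigma)$, with $\Sigma$ nonsingular. Suppose $\sqrt n(x_n-\theta)$ is asymptotically $N(0,H^{-1}\Sigma H^{-1})$ for every $\theta$. Choose coordinates in which $H$ is the identity and $\Sigma$ is diagonal. Fix all coordinates of $\theta$ but the first, and include the other error coordinates in $\xi$. The first coordinate is then a design satisfying (i). The conclusion of Theorem 2 thus holds, on average over that coordinate, for any rule with guaranteed coverage over all Lipschitz gradients of strongly convex functions.

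Theorems 4 and 5 apply to quantal responses, with $K=1$. The lower bounds, and hence the optimality of the exponent, have been proved only for Gaussian errors. For adaptive schemes we have excluded stopping in $O(d^{-2})$ steps, but not termination altogether. The case $a\le\frac12$ has not been treated. The constants in $N^*$ were chosen to simplify the proofs, and we make no claim about its sample size at moderate $\gamma$.

The lower bounds concern rules that use only the observations of the given design, with no known global lower bound on the slope. They do not apply to procedures that add displaced observations, as Sielken's does. An experimenter who wants both efficient iterates and a guaranteed interval after $O(d^{-2})$ steps must therefore take additional observations or make additional assumptions about $M$.

## References

Aolaritei, L., Lévy, L., Bach, F., Jordan, M.I.: Beyond Optimal Rates in Stochastic Optimization: Trajectory-Adaptive Stopping Rules. arXiv:2608.25551 (2026)

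Bahadur, R.R., Savage, L.J.: The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. Ann. Math. Statist. **27**, 1115–1122 (1956)

Belomestny, D., Naumov, A., Samsonov, S.: Lower Bounds on Inference Complexity for Polyak-Ruppert Averaged Stochastic Gradient Descent. arXiv:2611.01155 (2026)

Box, G.E.P., MacGregor, J.F.: The Analysis of Closed-Loop Dynamic-Stochastic Systems. Technometrics **16**, 391–398 (1974)

Chung, K.L.: On a Stochastic Approximation Method. Ann. Math. Statist. **25**, 463–483 (1954)

Dümbgen, L., Spokoiny, V.G.: Multiscale Testing of Qualitative Hypotheses. Ann. Statist. **29**, 124–152 (2001)

Farrell, R.H.: Bounded Length Confidence Intervals for the Zero of a Regression Function. Ann. Math. Statist. **33**, 237–247 (1962)

Gleser, L.J., Hwang, J.T.: The Nonexistence of 100(1−α)% Confidence Sets of Finite Expected Diameter in Errors-in-Variables and Related Models. Ann. Statist. **15**, 1351–1362 (1987)

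Glynn, P.W., Whitt, W.: The Asymptotic Validity of Sequential Stopping Rules for Stochastic Simulations. Ann. Appl. Probab. **2**, 180–198 (1992)

Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. New York: Academic Press 1980

Kakutani, S.: On Equivalence of Infinite Product Measures. Ann. of Math. **49**, 214–224 (1948)

Lai, T.L., Robbins, H.: Adaptive Design and Stochastic Approximation. Ann. Statist. **7**, 1196–1221 (1979)

Lai, T.L., Robbins, H.: Consistency and Asymptotic Efficiency of Slope Estimates in Stochastic Approximation Schemes. Z. Wahrscheinlichkeitstheorie verw. Gebiete **56**, 329–360 (1981)

Lai, T.L., Robbins, H.: Iterated Least Squares in Multiperiod Control. Adv. Appl. Math. **3**, 50–73 (1982)

Polyak, B.T., Juditsky, A.B.: Acceleration of Stochastic Approximation by Averaging. SIAM J. Control Optim. **30**, 838–855 (1992)

Rissanen, J.: Stochastic Complexity and Modeling. Ann. Statist. **14**, 1080–1100 (1986)

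Robbins, H.: Statistical Methods Related to the Law of the Iterated Logarithm. Ann. Math. Statist. **41**, 1397–1409 (1970)

Robbins, H., Monro, S.: A Stochastic Approximation Method. Ann. Math. Statist. **22**, 400–407 (1951)

Robbins, H., Siegmund, D.: A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications. In: Optimizing Methods in Statistics, 233–257. New York: Academic Press 1971

Sacks, J.: Asymptotic Distribution of Stochastic Approximation Procedures. Ann. Math. Statist. **29**, 373–405 (1958)

Sielken, R.L.: Stopping Times for Stochastic Approximation Procedures. Z. Wahrscheinlichkeitstheorie verw. Gebiete (1973)

Simchi-Levi, D., Wang, C.: Multi-armed Bandit Experimental Design: Online Decision-making and Adaptive Inference. Proc. 26th International Conference on Artificial Intelligence and Statistics (2023)

Stroup, D.F., Braun, H.I.: On a New Stopping Rule for Stochastic Approximation. Z. Wahrscheinlichkeitstheorie verw. Gebiete **60**, 535–554 (1982)

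Waudby-Smith, I., Ramdas, A.: Estimating Means of Bounded Random Variables by Betting. J. Roy. Statist. Soc. B **86**, 1–27 (2024)

Yu, Y., Banerjee, M., Ritov, Y.: The Root Finding Problem Revisited: Beyond the Robbins-Monro Procedure. arXiv:2508.17591 (2025)
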